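# A Short Proof of Price Convergence in the Convex Parimutuel Call Auction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peters, So and Ye proved three theorems about their convex parimutuel call auction with positive starting orders. Its state prices are unique, they converge when the starting orders shrink to zero in fixed proportions, and they agree with the prices of the Lange–Economides model. The convergence theorem carries most of the work. It concerns any linear program with a logarithmic barrier on some of its variables, provided that the barrier problems have solutions.

We prove this theorem by adding two inequalities. The proof needs no accumulation points, no separate boundedness lemma for the path, no Goldman–Tucker theorem and no arithmetic–geometric mean inequality. Beyond the optimality conditions, its only tool from linear programming is Fourier–Motzkin elimination. We include brief proofs of the other two theorems, and we correct two details of the original statements.

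**Keywords:** Contingent Claim Markets, Parimutuel Mechanism, Central Path, Analytic Center

## 1. INTRODUCTION

### 1.1 Background

In a parimutuel call auction, traders place limit orders for claims whose payouts depend on a future state. The organizer chooses state prices and order fills so that the limits are respected and the premiums pay for the claims. Lange and Economides [9] expressed these requirements as a nonconvex program, the Parimutuel Market Microstructure (PMM) model. Peters, So and Ye [13] showed that its prices can be obtained from a convex program, the Convex Parimutuel Call Auction Mechanism (CPCAM).

In both models the organizer places a starting order on every state. These orders make the prices unique, but they put the organizer's own money at risk. It is therefore important to know that the prices have a limit as the starting orders are withdrawn.

### 1.2 Previous Work

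The limit theorem of [13] is a partially weighted version of the convergence of the central path. For that subject see McLinden [11], Megiddo [12], and Adler and Monteiro [1]. The usual proof bounds the path, takes an accumulation point, and identifies it as the analytic center of the optimal set. The last step uses strict complementarity and the arithmetic–geometric mean inequality. Versions of this proof appear in [13], in [14, Theorem I.30] and, recently, in [5]. Partial weights require extra care, since the unweighted variables may be unbounded and the limit may fail to be strictly complementary.

Rates of convergence have also been studied. Güler [7] shows that the derivatives of a fully weighted path converge, and Tseng [16] gives error bounds for separable perturbations of linear programs.

Our ingredients are classical. The orthogonality identity (7) below is the one used in the usual proof. Lemma 1 asserts the existence of a multiplier for the constraint that the duality gap be zero. Such multipliers underlie the exact regularization results of Mangasarian and Meyer [10] and Friedlander and Tseng [6], and similar planar projections appear in Allamigeon et al. [3]. The first-order condition at the center is known as proportional fairness [8]. Adding two variational inequalities is a standard device in uniqueness proofs. Finally, Agrawal, Wang and Ye [2] observed that uniqueness of the CPCAM prices follows from strict convexity. For the limit they refer to [13].

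### 1.3 Our Contribution

Our theorems are numbered as in [13].

- The main contribution is the proof of Theorem 2, the limit theorem, which assumes only that the barrier problems are solvable. We compare the path directly with its intended limit, using the sums $x_j+z_j$ of complementary variables. A weighted average of the ratios in one direction is at most $1$, and in the other direction it is at most $1+C\mu$. Adding these bounds proves convergence.
- We prove that the center describing the limit exists. In [13] it is defined by a maximum over strictly complementary solutions, which need not be attained. We maximize over all optimal solutions, and this gives the same point whenever the original maximum is attained.
- We prove Theorems 1 and 3, for positive starting orders, by elementary calculus. These proofs streamline known arguments. We also correct the linear program in Theorem 3.

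The running-time claims of [13] are applications of existing algorithms, and we do not revisit them.

## 2. MODELS

There are $S$ states and $n$ orders. Order $j$ has a payout vector $a_j\in\mathbb R^S$, a limit price $\pi_j$ and a finite limit quantity $q_j\ge0$. Let $A$ be the matrix with columns $a_j$, let $e$ be the all-ones vector, and let $\theta>0$ be the vector of starting orders.

The PMM model chooses fills $x$, prices $p$ and a pool size $M$:

$$
\begin{array}{ll}
\text{maximize} & M\\
\text{subject to} & M=(Ax)_i+\theta_i/p_i \qquad (1\le i\le S),\\
& e^Tp=1,\quad p>0,\quad 0\le x\le q,\\
& \gamma\ge0,\quad A^Tp-\pi+\gamma\ge0,\\
& x^T(A^Tp-\pi+\gamma)=0,\quad \gamma^T(q-x)=0.
\end{array}\tag{1}
$$

Multiplying the first constraints by $p_i$ and summing gives $M=p^TAx+e^T\theta$, so the objective is the total money collected.

For $0\le x\le q$, a vector $\gamma$ satisfying the last two lines exists exactly when *price consistency* holds:

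$$
\pi_j<a_j^Tp\ \Rightarrow\ x_j=0,\qquad\quad \pi_j>a_j^Tp\ \Rightarrow\ x_j=q_j. \tag{2}
$$

Indeed, the first premise forces $a_j^Tp-\pi_j+\gamma_j>0$, and the second forces $\gamma_j>0$. Conversely, under (2) we may take $\gamma_j=\max(\pi_j-a_j^Tp,0)$. We therefore suppress $\gamma$.

The CPCAM model is

$$
\begin{array}{ll}
\text{maximize} & F(x,M)=\pi^Tx-M+\sum_i\theta_i\log s_i\\
\text{subject to} & s=Me-Ax>0,\quad 0\le x\le q.
\end{array}\tag{3}
$$

The *state prices* of a feasible point are $p_i=\theta_i/s_i$. At an optimum, these are the multipliers of the equations defining $s$.

## 3. ANALYSIS OF THE MECHANISM

**THEOREM 1.** *For $\theta>0$, problem (3) has an optimal solution, and all optimal solutions have the same slack vector $s^*$ and the same state prices $p^*$. A feasible point is optimal if and only if its state prices satisfy $e^Tp=1$ and (2).*

PROOF. Since $x$ lies in a box, the differences $s_i-M$ are bounded. Hence $F\to-\infty$, uniformly in $x$, as $\min_i s_i$ tends to $0$ or to $\infty$, and the maximum is attained. If two optimal solutions had different slack vectors, their midpoint would be better, by strict concavity of the logarithm.

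The function $F$ is concave and differentiable on the open convex set where $s>0$, with

$$
\partial F/\partial M=e^Tp-1,\qquad \partial F/\partial x_j=\pi_j-a_j^Tp .
$$

The only other constraints are $0\le x_j\le q_j$. Thus a point is optimal exactly when $\partial F/\partial M=0$ and the signs of the other derivatives obey (2). $\square$

### 3.1 Vanishing Starting Orders

Following [13], we treat the limit for a general linear program. Let $B\in\mathbb R^{m\times N}$, $b\in\mathbb R^m$, $c\in\mathbb R^N$ and $1\le k\le N$. Let $\theta_1,\dots,\theta_k>0$ sum to $1$, and put $\theta_j=0$ for $j>k$. Consider

$$
\begin{aligned}
(P_\mu):\quad&\text{minimize } c^Tx-\mu\sum_{j\le k}\theta_j\log x_j &&\text{subject to } Bx=b,\ x\ge0,\\
(D_\mu):\quad&\text{maximize } b^Ty+\mu\sum_{j\le k}\theta_j\log z_j &&\text{subject to } B^Ty+z=c,\ z\ge0.
\end{aligned}
$$

As in [13], we assume throughout that these problems have optimal solutions, of finite value, for all small $\mu>0$. Let $v(\mu)=(x(\mu),y(\mu),z(\mu))$ be any choice of them. The optimality conditions read

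$$
x_j(\mu)z_j(\mu)=\mu\theta_j\qquad(1\le j\le N). \tag{4}
$$

These hold for every choice of solutions. Indeed, the constraints are linear, so the Karush–Kuhn–Tucker conditions at $x(\mu)$ supply one dual feasible point satisfying (4). On the dual feasible set, $b^Ty=c^Tx(\mu)-x(\mu)^Tz$. The dual objective therefore separates into functions of the single variables $z_j\ge0$, and the $j$-th function is largest exactly when $x_j(\mu)z_j=\mu\theta_j$.

Let $\mathcal F$ be the polyhedron of triples $v=(x,y,z)$ with $Bx=b$, $B^Ty+z=c$ and $x,z\ge0$. The duality gap is the linear function $g(v)=c^Tx-b^Ty$, and

$$
g(v)=x^Tz\ge0\ \text{ on }\mathcal F,\qquad g(v(\mu))=\mu. \tag{5}
$$

We use the following consequence of Fourier–Motzkin elimination [15, Section 12.2]: *the image of a polyhedron under a linear map is a polyhedron.* In particular, $g(\mathcal F)$ is closed, so it contains $0$. Thus

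$$
\mathcal F_0=\{v\in\mathcal F: g(v)=0\}
$$

is nonempty. By (5), it is the set of primal–dual optimal solutions of the linear program without the barrier.

**LEMMA 1.** *If a linear function $\ell$ satisfies $\ell\le\alpha$ on $\mathcal F_0$, then $\ell\le\alpha+Cg$ on $\mathcal F$ for some constant $C$.*

PROOF. The image of $\mathcal F$ under $(g,\ell)$ is a polyhedron in the plane. Write those of its finitely many defining inequalities that bound $\ell$ from above as $\ell\le\alpha_r+C_rg$. The section at $g=0$ is nonempty and bounded above by $\alpha$, and its upper endpoint is $\min_r\alpha_r$. Hence some $\alpha_r\le\alpha$, and we take $C=C_r$. $\square$

For $v\in\mathcal F$, define

$$
w_j=x_j+z_j\quad(j\le k),\qquad \Lambda(v)=\sum_{j\le k}\theta_j\log w_j, \tag{6}
$$

with $\log0=-\infty$. We write $w(\mu)$ and $w^*$ for the vectors belonging to $v(\mu)$ and $v^*$.

**THEOREM 2.** *Suppose that $(P_\mu)$ and $(D_\mu)$ have optimal solutions for all small $\mu>0$. Then $\Lambda$ attains a finite maximum on $\mathcal F_0$. For any maximizer $v^*$ and every $j\le k$,*

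$$
x_j(\mu)=x_j^*+O(\sqrt\mu),\qquad z_j(\mu)=z_j^*+O(\sqrt\mu)\qquad\text{as }\mu\searrow0 .
$$

*In particular, these coordinates converge, and all maximizers agree in them.*

PROOF. Let $v\in\mathcal F_0$. The vector $x(\mu)-x$ lies in the null space of $B$, and $z(\mu)-z$ lies in its row space. Expanding their zero inner product gives

$$
x^Tz(\mu)+z^Tx(\mu)=\mu. \tag{7}
$$

For $j\le k$, both $x_j(\mu)$ and $z_j(\mu)$ are at least $\mu\theta_j/w_j(\mu)$, by (4). All terms in (7) are nonnegative, so

$$
\sum_{j\le k}\theta_j\frac{w_j}{w_j(\mu)}\le1. \tag{8}
$$

Let $W$ be the image of $\mathcal F_0$ under $v\mapsto w$. It is a polyhedron in the nonnegative orthant, and (8) for any one $\mu$ shows that it is bounded. No coordinate $w_j$ vanishes on all of $W$. Otherwise Lemma 1 would give $w_j(\mu)\le C\mu$, and then $\mu\theta_j\le w_j(\mu)^2\le C^2\mu^2$, which fails for small $\mu$. By averaging, the compact convex set $W$ contains a positive vector. Hence $\Lambda$ attains a finite maximum.

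Let $v^*$ be a maximizer, so that $w^*>0$. The derivative of $\Lambda$ from $v^*$ toward any $v\in\mathcal F_0$ is nonpositive. That is, $\sum_{j\le k}\theta_jw_j/w_j^*\le1$ on $\mathcal F_0$. Lemma 1 now gives a constant $C$ with

$$
\sum_{j\le k}\theta_j\frac{w_j(\mu)}{w_j^*}\le1+C\mu. \tag{9}
$$

Add (8), with $w=w^*$, to (9), and subtract $2=2\sum_j\theta_j$:

$$
\sum_{j\le k}\theta_j\,\frac{\bigl(w_j(\mu)-w_j^*\bigr)^2}{w_j(\mu)\,w_j^*}\le C\mu .
$$

The denominators are bounded above, by (9). Therefore $w_j(\mu)=w_j^*+O(\sqrt\mu)$.

Finally, for each $j\le k$ exactly one of $x_j^*$ and $z_j^*$ is positive. If $x_j^*>0$, then (7) gives $0\le z_j(\mu)\le\mu/x_j^*$, and so $x_j(\mu)=w_j(\mu)-z_j(\mu)=x_j^*+O(\sqrt\mu)$. The other case is symmetric. $\square$

**Remark.** Theorem 2 contains the statement in [13]. That statement starts from a strictly complementary solution, meaning some $\hat v\in\mathcal F_0$ with $\hat x+\hat z>0$. For $j\le k$, its potential has the term $\theta_j\log x_j$ if $\hat x_j>0$, and the term $\theta_j\log z_j$ if $\hat z_j>0$. By complementary slackness with $\hat v$, this potential equals $\Lambda$ on $\mathcal F_0$. Moreover, the points $(1-t)v^*+t\hat v$ are strictly complementary for $0<t\le1$, and their potentials tend to $\Lambda(v^*)$ as $t\searrow0$. So any maximizer over the strictly complementary solutions is also a maximizer over $\mathcal F_0$.

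We now return to the market.

**COROLLARY 1.** *Fix $\theta>0$, and let $p(\mu)$ be the CPCAM prices for the starting orders $\mu\theta$. As $\mu\searrow0$, they converge to a probability vector $p(0)$. Let $(x,M)$ be any optimal solution of the problem without starting orders,*

$$
\max\{\pi^Tx-M:\ Ax\le Me,\ 0\le x\le q\}.
$$

*Then $x$ and $p(0)$ satisfy (2), and the premium $p(0)^TAx$ equals $M$, so it covers the payout in every state.*

PROOF. Rescale $\mu$ so that $e^T\theta=1$. Use nonnegative variables $(s,x,u,M^+,M^-)$, where $M=M^+-M^-$, with cost $M-\pi^Tx$ and constraints

$$
s+Ax-Me=0,\qquad x+u=q.
$$

This puts the CPCAM in the form $(P_\mu)$ with $k=S$. It is solvable by Theorem 1, and then so is $(D_\mu)$, by the argument following (4). Writing $y=-(p,\gamma)$, the dual slacks are

$$
z=(p,\ \ A^Tp-\pi+\gamma,\ \ \gamma,\ \ 1-e^Tp,\ \ e^Tp-1).
$$

By (4), the first block of $z(\mu)$ is the state price vector. By Theorem 2, it converges to the first block $p(0)$ of an optimal dual slack vector, which is a probability vector. Complementary slackness with $(x,M)$ gives the last two lines of (1), and hence (2). It also gives $p(0)^T(Me-Ax)=0$. $\square$

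### 3.2 Example of a Limit without Strict Complementarity

Take two states, $\theta=(\tfrac12,\tfrac12)$, and one order with $a_1=(1,0)^T$, $\pi_1=\tfrac34$ and $q_1=1$. Without starting orders, the optimum is $x=M=0$. The optimal dual solutions have $\gamma=0$, $\tfrac34\le p_1\le1$ and $p_2=1-p_1$.

On this set $\Lambda=\tfrac12\log\bigl(p_1(1-p_1)\bigr)$, which is largest only at $p_1=\tfrac34$. There both $x$ and its dual slack $p_1-\tfrac34$ vanish. Hence $\Lambda$ has no maximizer among the strictly complementary solutions.

Theorem 2 still applies, and gives $p(0)=(\tfrac34,\tfrac14)$. As a check, Theorem 1 shows that $x=4\mu/3$, $M=2\mu$ is optimal for every $0<\mu\le\tfrac34$, with exactly these prices.

### 3.3 Equivalence of the Two Models

**THEOREM 3.** *Let $\theta>0$, and let $s^*$ and $p^*$ be as in Theorem 1. A triple $(x,M,p)$ is feasible for the PMM model if and only if $(x,M)$ is optimal for the CPCAM and $p=p^*$. Given $p^*$, the PMM model is the linear program*

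$$
\begin{array}{lll}
\text{maximize} & (p^*)^TAx+e^T\theta\\
\text{subject to} & Me-Ax=s^*,\quad 0\le x\le q,\\
& x_j=0 & \text{if }\pi_j<a_j^Tp^*,\\
& x_j=q_j & \text{if }\pi_j>a_j^Tp^*.
\end{array}\tag{10}
$$

PROOF. The constraints $0\le x\le q$, $p>0$ and $M=(Ax)_i+\theta_i/p_i$ say that $(x,M)$ is feasible for (3) and has state prices $p$. The remaining constraints of (1) are $e^Tp=1$ and (2). By Theorem 1, these hold exactly when $(x,M)$ is optimal, and in that case $p=p^*$. Substituting $p=p^*$ and $s_i^*=\theta_i/p_i^*$ gives (10). $\square$

## 4. SAMPLE APPLICATION

Program (10) differs from program (9) of [13] in two places. The latter has $Ax-Me=s^*$, and it omits the last line of (10). A small auction shows that both corrections are needed.

Take two states, $\theta=(1,1)$, and two orders with $a_1=a_2=(1,0)^T$, $q=(1,1)$ and $\pi=(\tfrac9{10},\tfrac23)$. By Theorem 1, the point $x=(1,\tfrac12)$, $M=3$ is optimal, with $p^*=(\tfrac23,\tfrac13)$ and $s^*=(\tfrac32,3)$. It is the only feasible point of (10).

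The equation $Ax-Me=s^*$ would require $x_1+x_2=-\tfrac32$, which is infeasible. If the sign is corrected but the last line of (10) is omitted, then $x=(\tfrac12,1)$ is optimal too. That allocation only partly fills the first order, although its limit price exceeds the market price.

## 5. DISCUSSION

The saving in Theorem 2 comes from inequality (9). The usual proof works with (8) alone, so it must first produce an optimal accumulation point and then identify it. Inequality (9) supplies the reverse comparison at every small $\mu$, and it bounds the weighted coordinates of the path as well. The lemma that gives (9) also gives all the strict complementarity that we need. Since we never take limits of the unweighted variables, we need no assumption on their boundedness or uniqueness, or on the rank of $B$.

The estimate $O(\sqrt\mu)$ is a by-product, and its constant depends on the data. We do not claim that it is sharp. For fully weighted paths, the results of [7] give $O(\mu)$.
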